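\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,thm-restate}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\lead}{\mathrm{lead}}
\newcommand{\anc}{\mathrm{anc}}

\title{Deterministic fully dynamic hierarchical diameter $k$-clustering
and $k$-center in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show how to maintain a constant-factor approximate hierarchical $k$-center and diameter clustering of $n$ points from $\{1,\dots,\Delta\}^d$, for arbitrary $d$. For every constant $\ell\ge1$, a deterministic data structure maintains an $O(\sqrt\ell)$-approximation with worst-case update time $n^{1/\ell}(d\log(n\Delta))^{O(1)}$. It reports cluster representatives in time $O(d\log n+\log^2(nd\Delta))$. For the same exponent $1/\ell$, the data structure of Schmidt and Sohler has ratio $O(d\ell)$ and is randomized and amortized. With worst-case update time $(d\log(n\Delta))^{O(1)}$, we obtain ratio $O(\min\{d,\log n/(\log\log n)^{3/2}\})$ deterministically, and ratio $O(\sqrt{\log n/\log\log n})$ with high probability against an adaptive adversary.
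\end{abstract}

\section{Introduction}

Two basic ways to judge a partition of a point set into $k$ clusters are its largest radius and its largest diameter. They lead to the $k$-center problem and the diameter $k$-clustering problem. Both have simple $2$-approximations \cite{G85,HS86}. When $k$ is not known in advance, one asks for a \emph{hierarchical} clustering, which contains a $k$-clustering for every $k$, each refining the previous one. Dasgupta and Long \cite{DL05} compute such a hierarchy that is within a factor of $8$ of the optimum for all $k$ at once.

Schmidt and Sohler \cite{SS19} showed that an approximate hierarchy can be maintained while points from $\{1,\dots,\Delta\}^d$ are inserted and deleted. In constant dimension they obtain ratio $16$ in polylogarithmic time. In high dimension they obtain ratio $O(d\ell)$, with expected amortized time $O(d^2\ell\log n\log\Delta)$ per insertion and $O(d^2n^{1/\ell}\log^2n\log\Delta)$ per deletion. Even after a random projection, this ratio is $O(\ell\log n)$.

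Later, Bateni et al.\ \cite{BEF23} used locality-sensitive hashing to maintain a $(\sqrt8+\eps)\sqrt\ell$-approximation for Euclidean $k$-center in amortized time about $n^{1/\ell+o(1)}$. They handle all $k$ simultaneously, but their clusterings need not be nested. Both data structures assume that the updates do not depend on the random choices of the algorithm.

We obtain ratio $O(\sqrt\ell)$ for a complete hierarchy, without randomization and without amortization. Throughout, $O^*(\cdot)$ hides a factor $(d\log(n\Delta))^{O(1)}$ whose exponent is an absolute constant.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
For every integer $\ell\ge1$ there is a deterministic data structure that maintains a pointwise $O(\sqrt\ell)$-approximation for hierarchical diameter $k$-clustering and $k$-center under insertions and deletions of points from $\{1,\dots,\Delta\}^d$. The worst-case update time is $O^*(2^{O(\ell)}n^{1/\ell})$, where $n$ is the current number of points. A query for a cluster representative takes time $O(d\log n+\log^2(nd\Delta))$.
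\end{restatable}

Even without the requirement of nestedness, we know of no earlier deterministic constant-factor approximation with update time $O^*(n^\eps)$ for all $k$. Notice also that the $(n-1)$-clustering of a $c$-approximate hierarchy reveals a $c$-approximate closest pair. A ratio of $o(\sqrt\ell)$ in Theorem~\ref{thm:main} would therefore improve on the time $n^{1+\Theta(1/c^2)}$ that hashing \cite{AI06,AR15} gives for this static problem.

Our second result concerns polylogarithmic update time.

\begin{restatable}{theorem}{thmPolylog}\label{thm:polylog}
With worst-case update time $O^*(1)$ and the query time of Theorem~\ref{thm:main}, the following pointwise ratios can be maintained for both objectives.
\begin{itemize}
\item[(a)] $O(\min\{d,\ \log n/(\log\log n)^{3/2}\})$, deterministically.
\item[(b)] $O(\sqrt{\log n/\log\log n})$, by a randomized data structure that is given an upper bound $n$ on the number of points and is initialized in time $O(n)$. After any given number of updates, all answers are correct with probability at least $1-1/n$, even if the adversary sees all random bits drawn so far.
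\end{itemize}
\end{restatable}

Part (a) is at least as accurate as the high-dimensional data structure of \cite{SS19} for every $\ell$, up to a constant factor, and it removes the factor $n^{1/\ell}$ from the deletion time. For polylogarithmic update time, \cite{BEF23} gives ratio $O(\log n/\log\log n)$ for non-hierarchical $k$-center, so part (b) is a quadratic improvement for that problem too. We have not optimized lower-order factors. Our polynomial in $d$ and the logarithms is larger than in these two papers, and our constant in front of $\sqrt\ell$ is much larger than $\sqrt8$.

Section~\ref{sec:good} recalls how nested nets give a hierarchy. Section~\ref{sec:ds} maintains such nets, given any static procedure that covers a point set with buckets of small diameter. Its main step is to keep a set of \emph{leaders} that is close to all points but has few members in each bucket, even if leaders are deleted on purpose. Section~\ref{sec:high} constructs the covers.

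\paragraph{Additional related work.}
For a fixed $k$ in general metrics, \cite{BEF23} gives a deterministic $O(1/\eps)$-approximation with amortized update time $\tilde O(kn^\eps)$. Against adaptive adversaries, Grilnberger and Skarlatos \cite{GS26} achieve a constant ratio in worst-case time $\tilde O(k)$, and Banihashem et al.\ \cite{BGG25} achieve ratio $4+\eps$ in $\RR^d$ in amortized time $\tilde O(k^{2.5}d)$. A hierarchy includes $k=\Theta(n)$, where these bounds are at least linear. The deterministic data structure of Goranci et al.\ \cite{GHL21} has update time exponential in the doubling dimension.

Our covers are near neighbor data structures in the tradition of Indyk and Motwani \cite{IM98}. Deterministic structures of this kind with polynomial preprocessing time appear in \cite{I00,KPP26}. Since we rebuild frequently, we need preprocessing time close to linear.

\subsection{Preliminaries}

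We write $[m]=\{1,\dots,m\}$ and assume $\Delta\ge2$. Logarithms are binary and $\|\cdot\|$ is the Euclidean norm. We use a word RAM whose words can hold a coordinate or an address. Dictionaries are balanced search trees. Copies of a point are represented by a counter and stay in the same cluster, so the current set $P\subseteq[\Delta]^d$ consists of $n$ distinct points. With $M=\lceil\log(\sqrt d\,\Delta)\rceil$, all distances in $P$ lie in $[1,2^M)$.

\subsection{The Hierarchical Clustering Problems}

A \emph{hierarchical clustering} of $P$ is a sequence of partitions $\mathcal C_1,\dots,\mathcal C_n$ in which $\mathcal C_1=\{P\}$ and $\mathcal C_{k+1}$ arises from $\mathcal C_k$ by splitting one cluster in two. Let $\opt^k_{\rm diam}$ be the least possible maximum diameter of a partition of $P$ into $k$ sets. The hierarchy is a \emph{pointwise $\alpha$-approximation} for diameter $k$-clustering if, for all $k$, the clusters of $\mathcal C_k$ have diameter at most $\alpha\cdot\opt^k_{\rm diam}$.

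\paragraph{The $k$-center objective.}
Each of our clusters contains a designated \emph{representative}. Let $\opt^k_{\rm cen}$ be the least radius for which $k$ balls cover $P$; our bounds hold whether their centers come from $P$ or from $\RR^d$. The hierarchy is a pointwise $\alpha$-approximation for $k$-center if, for all $k$, every point is within distance $\alpha\cdot\opt^k_{\rm cen}$ of its representative in $\mathcal C_k$.

\section{Pointwise approximations from nested sets}\label{sec:good}

We use the $\alpha$-good families of \cite{SS19}, with a non-strict inequality in the separation condition. Lemma~\ref{lem:good} is from that paper, and we include a proof for completeness.

\begin{definition}\label{def:good}
A family $P=P_0\supseteq P_1\supseteq\dots\supseteq P_M$ is \emph{$\alpha$-good} if
\begin{itemize}
\item[(a)] distinct points of $P_i$ have distance at least $2^i$, and
\item[(b)] for $i\in[M]$, each $p\in P_{i-1}\setminus P_i$ has a \emph{parent} in $P_i$ at distance at most $\alpha2^i$.
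\end{itemize}
\end{definition}

The \emph{level} of $p$ is the largest $i$ with $p\in P_i$. Number the points $p_1,\dots,p_n$ by decreasing level, breaking ties by fixed identifiers. Then $P_M=\{p_1\}$, and the parent edges form a tree with root $p_1$. Let $\mathcal C_k$ consist of the components that remain when the parent edges of $p_2,\dots,p_k$ are removed. Each component contains exactly one of $p_1,\dots,p_k$, which is its representative.

\begin{lemma}\label{lem:good}
$\mathcal C_1,\dots,\mathcal C_n$ is a hierarchical clustering and a pointwise $8\alpha$-approximation for both objectives.
\end{lemma}
\begin{proof}
Removing one more edge splits one component. Now let $k<n$ and let $i$ be the level of $p_{k+1}$. The points $p_1,\dots,p_{k+1}$ lie in $P_i$, so $\opt^k_{\rm diam}\ge2^i$ and $\opt^k_{\rm cen}\ge2^{i-1}$. On the path from a point to its representative, the points other than the representative have distinct levels, all at most $i$. The path thus has length at most $\alpha(2+4+\dots+2^{i+1})<\alpha2^{i+2}$, and each cluster has diameter less than $\alpha2^{i+3}$.
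\end{proof}

\section{A Data Structure Based on Static Covers}\label{sec:ds}

The data structure has three operations.
\begin{itemize}
\item \textsc{Insert}$(p)$ adds $p$ to $P$.
\item \textsc{Delete}$(p)$ removes $p$ from $P$.
\item \textsc{Cluster}$(p,k)$ returns the representative of $p$ in $\mathcal C_k$.
\end{itemize}
It relies on the following static object.

\begin{definition}\label{def:cover}
A \emph{$(\gamma,L)$-cover} of $S\subseteq[\Delta]^d$ at radius $R$ is a family of subsets of $S$, called \emph{buckets}, together with a search procedure, such that
\begin{itemize}
\item[(a)] every bucket has diameter at most $\gamma R$,
\item[(b)] every point of $S$ lies in at least one and at most $L$ buckets, and
\item[(c)] for every $q\in[\Delta]^d$, the procedure finds in time $L$ pointers to at most $L$ buckets whose union contains all points of $S$ within distance $R$ of $q$.
\end{itemize}
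\end{definition}

Fix a capacity $N=2^H\ge4$; from now on $O^*$ refers to $N$. We assume in this section that for all $S$ with $|S|\le N$ and all integers $1\le R\le2^{M+2}$, a $(\gamma,L)$-cover with explicitly listed buckets can be built in time $L|S|$. We may take $L$ to be an integer, and $L=O(N)$ because singletons always form a cover.

We first solve an easier problem. Starting from $P=\emptyset$, fewer than $N$ updates arrive in at most $H$ \emph{batches}. A batch deletes some present points and then inserts some new ones. Every inserted point has a fresh identifier in $[N]$. We want to process each batch in time proportional to its own size. Section~\ref{sec:worst} turns this into a worst-case bound for single updates.

\subsection{Maintaining Leaders}

Fix a radius $R$. We keep $P$ partitioned into \emph{groups}, each contained in a bucket of some cover. Every group has a \emph{leader}, which is one of its undeleted points. Groups are created in \emph{blocks}, at most one block per batch.

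\paragraph{Building a block.}
Given a set $S$, we compute a cover of $S$ at radius $R$. For $s=2^{\lfloor\log|S|\rfloor},\dots,4,2,1$ we scan its buckets. As long as the current bucket has at least $s$ ungrouped points, we make $s$ of them a group of \emph{size} $s$. In the end all points are grouped. When the scan for $s$ begins, every bucket has fewer than $2s$ ungrouped points. Hence
\begin{equation}\label{eq:load}
\text{every bucket has fewer than $2s$ points in groups of size $s$.}
\end{equation}

We arrange the groups of size $s$ in a \emph{table} with one row per group and $2s$ columns. The points are placed one at a time. For the next point $p$, define the penalty of column $j$ as
\[
\mathbf 1[\text{cell $j$ of the row of $p$ is occupied}]
+\frac1{2L}\sum_{\text{buckets }B\ni p}\#\{\text{points of $B$ in column $j$}\}.
\]
By \eqref{eq:load}, the $2s$ penalties sum to less than $s+L\cdot2s/(2L)=2s$. We put $p$ into a column of penalty less than $1$. Its cell is then free, and each of its buckets had fewer than $2L$ points in that column. Therefore
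\begin{equation}\label{eq:column}
\text{every bucket has at most $2L$ points in any column of a table.}
\end{equation}

To find the column, we count for every row and every bucket its points in each dyadic interval of columns of the table. Only nonzero counters are stored. The total penalty of a dyadic interval is determined by at most $L+1$ counters. We start from all columns and repeatedly move to the half with the smaller total, which keeps the average below $1$. Altogether the block is built in time $O^*(L|S|)$.

\paragraph{Electing leaders.}
Points never move within a table, and the size of a group always means its initial size. When a point is deleted, we decrement the counters of its row.

Suppose that $\rho$ rows of one table need a leader and that each has at least $s/2$ undeleted points. An average column contains at least $\rho/4$ undeleted points of these rows. We find such a column in time $O^*(\rho)$ by repeatedly moving to the half of the columns that contains more of these points. The rows with an undeleted point in this column take that point as their leader, and we repeat with the other rows. The election takes time $O^*(\rho)$ and \emph{uses only $O(H)$ columns}.

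Each bucket keeps a list of those of its points that currently lead a group of its block. Updating these lists costs $O^*(L)$ per change of a leader.

\paragraph{Insertions and deletions.}
Batch number $h\le H$ is processed as follows.
\begin{enumerate}
\item Mark the deleted points in their groups.
\item Dissolve every group in which more than an $h/(2H)$ fraction of the points has been deleted. Its row is never used again, and its leader ceases to be one.
\item Build a new block from the inserted points and the undeleted points of the groups just dissolved.
\item In each table that has undissolved groups without an undeleted leader, hold one election for these groups.
\end{enumerate}
Since $h\le H$, all groups in Step~4 have at least half of their points left, as the election requires.

\begin{lemma}\label{lem:leaders}
A batch of size $\beta$ is processed in time $O^*(L\beta)$ and changes $O(H\beta)$ leaders. After each batch, every $p\in P$ can find its leader in constant time, and this leader is within distance $\gamma R$ of $p$. For every $q\in[\Delta]^d$ there are $O^*(L^2)$ leaders within distance $R$ of $q$, and they can be listed in time $O^*(L^2)$.
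\end{lemma}
\begin{proof}
Before batch $h$, every group has lost at most an $(h-1)/(2H)$ fraction of its points. A group of size $s$ that is dissolved in batch $h$ has therefore lost more than $s/(2H)$ points in this very batch. So Step~2 only has to inspect groups hit by the batch, and the new block has at most $2H\beta$ points. At most $\beta$ old groups lose their leader. This gives the first sentence. The second holds because a group lies in a bucket and each point keeps a pointer to its current group.

A block has $O(H)$ tables and each table sees at most $H$ elections. The leaders of a block thus lie in $O(H^3)$ columns, and by \eqref{eq:column} each bucket lists $O(LH^3)$ leaders. We search for $q$ in the covers of all the at most $H$ blocks. This yields $O(L^2H^4)$ candidates, which include all leaders within distance $R$ of $q$. We then compute their distances to $q$.
\end{proof}

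The growing threshold in Step~2 is in the spirit of the density thresholds used for sparse tables \cite{IKR81}.

\subsection{Maintaining the Nested Sets}

\paragraph{General structure.}
For each $i\in[M]$ we run the structure of Lemma~\ref{lem:leaders} on all of $P$ with radius $R_i=2^{i+2}$. Let $K_i$ be its set of leaders and $\lead_i(p)$ the leader of $p$. These $M$ structures do not interact, so changes cannot multiply from one scale to the next. However, the sets $K_i$ are neither nested nor separated.

We therefore give each pair $(x,i)$ with $x\in K_i$ an \emph{anchor} $\anc(x,i)\in P$ with
\begin{equation}\label{eq:anchor}
\|x-\anc(x,i)\|<2^{i+1}.
\end{equation}
Set $P_0=P$, and for $j\in[M]$ let $P_j$ consist of the anchors of all pairs $(x,i)$ with $i\ge j$. These sets are nested by definition. We keep Definition~\ref{def:good}(a) as an invariant, also while some pairs have no anchor. Taking the anchor away from a pair only shrinks the sets, so it preserves the invariant.

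Each point counts, for each $i$, the pairs $(x,i)$ anchored at it, and stores its resulting level. A search tree with subtree sizes stores the order $p_1,\dots,p_n$. Both are updated in time $O^*(1)$ when an anchor changes.

\paragraph{Finding an anchor.}
To anchor $(x,i)$ we climb through the scales, much as in a navigating net \cite{KL04}. Start with $z=x$. For $j=1,\dots,i$, if some $y\in P_j$ has $\|y-z\|<2^j$, replace $z$ by one such $y$. Finally, set $\anc(x,i)=z$.

\begin{lemma}\label{lem:anchor}
This procedure establishes \eqref{eq:anchor}, preserves Definition~\ref{def:good}(a), and can be implemented in time $O^*(L^2)$.
\end{lemma}
\begin{proof}
After step $j$ we have $\|x-z\|\le2+\dots+2^j<2^{j+1}$, which gives \eqref{eq:anchor}. The only change to the family is that the final $z$ joins $P_1,\dots,P_i$. Let $j^*$ be the last step in which a point $y$ was found, or $0$ if there is none. For $j\le j^*$, the point $z$ was already in $P_j$. For $j^*<j\le i$, it has distance at least $2^j$ from all of $P_j$. So the invariant is preserved.

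A point $y$ that qualifies in step $j$ has $\|y-x\|<2^{j+1}$. It equals $\anc(x',i')$ for some $i'\ge j$ and $x'\in K_{i'}$, and then $\|x'-x\|<2^{i'+1}+2^{j+1}\le R_{i'}$. It thus suffices to list, for every $i'\in[M]$, the points of $K_{i'}$ within distance $R_{i'}$ of $x$, and to scan their anchors in each step. Lemma~\ref{lem:leaders} gives the time bound.
\end{proof}

\paragraph{Insertions and deletions.}
Given a batch of size $\beta$, we first take the anchor away from all pairs that are anchored at a point to be deleted. By \eqref{eq:anchor} and Lemma~\ref{lem:leaders}, there are $O^*(L^2)$ such pairs per deleted point, and $M$ searches around that point find them. Next we pass the batch to the $M$ leader structures and discard the pairs $(x,i)$ whose $x$ has left $K_i$. New points start at level $0$. Finally we anchor, one after the other, the $O^*(L^2\beta)$ pairs that have no anchor.

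\paragraph{Computing the representative.}
Parents are not stored. The parent of a point $p$ of level $i-1<M$ is defined as $\anc(\lead_i(p),i)$. It lies in $P_i$, is found in constant time, and has distance at most $\gamma2^{i+2}+2^{i+1}$ from $p$. To answer \textsc{Cluster}$(p,k)$, we select $p_k$ in the search tree. We then follow parents from $p$ until we reach a point that does not come after $p_k$, which we test by comparing levels and identifiers. We have shown the following.

\begin{lemma}\label{lem:batch}
A $(4\gamma+2)$-good family can be maintained over $H$ batches such that a batch of size $\beta$ takes time $O^*(L^4\beta)$. Given the identifier of $p$, \textsc{Cluster}$(p,k)$ takes time $O(H+M)$.
\end{lemma}

\subsection{Worst-Case Update Time}\label{sec:worst}

Passing from few batches to single updates is a known technique, see for example \cite{NSW17,HLS24}. We give the short version that we need. It uses path copying \cite{DSST89} and global rebuilding \cite{O83}.

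\begin{lemma}\label{lem:reduction}
Suppose that for every capacity $N$, $(\gamma,L)$-covers can be built in time $L|S|$. Then a pointwise $(32\gamma+16)$-approximation can be maintained with worst-case update time $O^*(L^4)$ and query time $O(d\log n+\log^2(nd\Delta))$. Here $\gamma$ and $L$ are taken at capacities $N=\Theta(n+1)$. The reduction is deterministic.
\end{lemma}
\begin{proof}
We first describe an \emph{instance} that starts empty and handles fewer than $N$ single updates. It logs the updates and keeps a dictionary from points to identifiers.

The algorithm of Lemma~\ref{lem:batch} needs $O^*(L^4N)$ memory cells, so its addresses have $O(\log(Nd\Delta))$ bits. We store its memory in a binary trie and copy the access path on each write. This slows it down by a factor $O(\log(Nd\Delta))$. In return, a computation can be continued from any earlier state without destroying that state.

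For $0\le j<H$ and multiples $u<N$ of $2^j$, we define a state $V(j,u)$ that represents the point set after $u$ updates. For all $j\le H$, let $V(j,0)$ be the empty state. For $u>0$, let $u'$ be the largest multiple of $2^{j+1}$ with $u'\le\max\{0,u-2^{j+1}\}$. We obtain $V(j,u)$ from $V(j+1,u')$ by applying the net effect of updates $u'+1,\dots,u$ as one batch. This work is spread evenly over updates $u,\dots,u+2^j-1$.

If $u'>0$, then $V(j+1,u')$ was finished by update $u'+2^{j+1}-1<u$, so it is available. For $j=H-1$ we always have $u'=0$, so every state results from at most $H$ batches. The batch for $V(j,u)$ has size less than $2^{j+2}$, and for each $j$ only one state is in progress at a time. The work per update is therefore $O^*(L^4)$. The state $V(0,u)$ is finished during update $u$ and answers the queries. Lemmas~\ref{lem:good} and~\ref{lem:batch} give the ratio and the query time.

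For sequences of arbitrary length we keep $P$ in a separate dictionary and list, and work in phases. A phase that starts with $n_0$ points lasts $\lfloor n_0/4\rfloor+1$ updates. During the phase we fill a new instance, whose capacity is the least power of two that is at least $2n_0+4$. Each update is forwarded to it, except for deletions of points it does not hold yet. With each update we also insert up to four old points that are still present and not yet copied. At the end of the phase the instance holds $P$. It then receives the updates and answers the queries until the next phase ends. In total it sees fewer than $2n_0+4$ updates, and $n+1=\Theta(n_0+1)$ throughout its life.
\end{proof}

\section{Covers in High Dimension}\label{sec:high}

It remains to construct covers. We first give a locality-sensitive hash family that is small enough to enumerate. Then we show how to select functions from it deterministically. Families may contain repetitions, and probabilities refer to a uniformly chosen member.

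\subsection{A Small Hash Family}

We begin with rounding in a low dimension $t$. The idea of applying correlated sampling to the square of a product function is due to Kindler, O'Donnell, Rao and Wigderson \cite{KORW08}. We discretize it and use bounded independence, as is done for min-wise hashing \cite{I01}.

\begin{lemma}\label{lem:round}
For integers $a,t\ge1$ there is a family $G$ of $(a2^t)^{O(1)}$ maps $g:\RR^t\to\ZZ^t$, each computable with $(a2^t)^{O(1)}$ arithmetic operations, such that $\|g(x)-x\|_\infty\le1$, $g(x+2z)=g(x)+2z$ for $z\in\ZZ^t$, and
\[
\Pr[g(x)\ne g(y)]\le20\|x-y\|+\frac1{4a}\qquad\text{for all }x,y\in\RR^t.
\]
\end{lemma}
\begin{proof}
For $s\in\RR$ with fractional part $f$, let $\psi(s)\in\ell_2(\ZZ)$ be the unit vector in direction $(1-f)e_{\lfloor s\rfloor}+fe_{\lfloor s\rfloor+1}$. The curve $\psi$ is continuous and has speed $1/((1-f)^2+f^2)\le2$. Put $\Psi(x)=\psi(x_1)\otimes\dots\otimes\psi(x_t)$ and $w_x(z)=\Psi(x)_z^2$. Then $w_x$ is a probability distribution on the \emph{corners} $\lfloor x\rfloor+\{0,1\}^t$ of $x$, and it is computable without square roots. The numbers $c_i=\langle\psi(x_i),\psi(y_i)\rangle$ lie in $[0,1]$, so
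\[
\|\Psi(x)-\Psi(y)\|^2=2\Big(1-\prod_ic_i\Big)\le\sum_i2(1-c_i)\le4\|x-y\|^2.
\]
By Cauchy--Schwarz, $\|w_x-w_y\|_1\le\|\Psi(x)-\Psi(y)\|\,\|\Psi(x)+\Psi(y)\|\le4\|x-y\|$.

Let $u=2^t$ and let $Q$ be the least power of two with $Q\ge56au$. A \emph{trial} is a pair $(\sigma,\tau)\in\{0,1\}^t\times[Q]$. Let $z$ be the unique corner of $x$ with $z\equiv\sigma\pmod2$. We say that $x$ \emph{accepts} the trial, with outcome $z$, if $\tau\le\lceil Qw_x(z)\rceil$. Identify the trials with the field of order $uQ$. A polynomial of degree at most $4$, evaluated at all field elements, gives a sequence of $uQ$ trials. For a random polynomial they are uniform and $5$-wise independent. The map $g$ belonging to the polynomial sends $x$ to the outcome of the first trial that $x$ accepts, and to $\lfloor x\rfloor$ if there is none. All claims except the last are now immediate.

Call a trial \emph{bad} if exactly one of $x,y$ accepts it, or if both accept with different outcomes. Since $x$ and $y$ have at most $2u$ corners together, a uniform trial is bad with probability at most
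\[
\frac1{uQ}\sum_z\big|\lceil Qw_x(z)\rceil-\lceil Qw_y(z)\rceil\big|\le\frac\eta u,
\qquad\text{where }\eta=4\|x-y\|+\frac{2u}Q.
\]
Condition on the value of trial $j+1$. The number $Z$ of trials among the first $j$ that $x$ accepts is a sum of $4$-wise independent indicators with mean $\mu\ge j/u$. For $j>2u$ we get
\[
\Pr[Z=0]\le\frac{\mathbf E(Z-\mu)^4}{\mu^4}\le\frac{\mu+3\mu^2}{\mu^4}\le\frac{4u^2}{j^2}.
\]
In the same way, $x$ accepts no trial at all with probability at most $4/Q^2$. If $x$ accepts some trial and $g(x)\ne g(y)$, then the first trial accepted by $x$ or $y$ is bad, and $x$ accepts no earlier one. Hence
\[
\Pr[g(x)\ne g(y)]\le\frac4{Q^2}+\frac\eta u\Big(2u+1+\sum_{j>2u}\frac{4u^2}{j^2}\Big)
\le\frac4{Q^2}+5\eta\le20\|x-y\|+\frac{14u}Q.\qedhere
\]
\end{proof}

To reach low dimension we use two standard facts about expanders. First, for every square number of vertices there is an explicit regular multigraph of constant degree whose nontrivial normalized eigenvalues are at most $1/16$ in absolute value. A fixed power of the Gabber--Galil graph is one \cite[Section~8]{HLW06}. Second, in such a graph a random walk with uniform start and $r$ steps stays inside a given vertex set of density $\nu$ with probability at most $(\nu+1/16)^r$ \cite[Theorem~3.6]{HLW06}.

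\begin{lemma}\label{lem:hash}
For integers $a,b\ge1$ and $1\le R\le2^{M+2}$, there are $c=O(a\sqrt b)$ and a family of $m=2^{O(b)}(ad)^{O(1)}$ functions $h$ on $[\Delta]^d$ such that
\begin{itemize}
\item[(a)] $\Pr[h(p)\ne h(q)]\le1/(2a)$ if $\|p-q\|\le R$, and
\item[(b)] $\Pr[h(p)=h(q)]\le2^{-b}$ if $\|p-q\|>cR$.
\end{itemize}
The family can be listed, and each member evaluated, in time $O^*(2^{O(b)}a^{O(1)})$.
\end{lemma}
\begin{proof}
Take a field of characteristic $2$ with between $d$ and $2d$ elements. For every polynomial of degree at most $3$, evaluate it at $d$ fixed elements and read one bit of each value as a sign. This gives a family $U$ of vectors in $\{-1,1\}^d$ with $4$-wise independent uniform coordinates. Its size is a square and is $O(d^4)$. For $\xi\in U$ and $v\ne0$ we have $\mathbf E\langle\xi,v\rangle^2=\|v\|^2$ and $\mathbf E\langle\xi,v\rangle^4\le3\|v\|^4$. The Paley--Zygmund inequality gives
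\begin{equation}\label{eq:pz}
\Pr\big[|\langle\xi,v\rangle|<\|v\|/2\big]\le13/16.
\end{equation}

Let $t=6b+1$, $W=160a\lceil\sqrt t\rceil$ and $c=4W+2$. A hash function is specified by a map $g\in G$ from Lemma~\ref{lem:round} and a walk of $6b$ steps in an expander on $U$. If $A$ is the matrix whose $t$ rows are the vertices of the walk, then
\[
h(p)=g(x(p)),\qquad x(p)=\lfloor Ap/R\rfloor/W,
\]
where the floor is taken in each coordinate. The bounds on size and time follow.

Let $v=p-q$. Each row of $A$ is uniform in $U$, so $\mathbf E\|Av\|\le\sqrt t\,\|v\|$. If $\|v\|\le R$, then $\mathbf E\|x(p)-x(q)\|\le2\sqrt t/W\le1/(80a)$, and Lemma~\ref{lem:round} gives (a).

If $h(p)=h(q)$, then $\|x(p)-x(q)\|_\infty\le2$, and so $\|Av\|_\infty\le(2W+1)R$. For $\|v\|>cR$ this means that the whole walk stays in the set from \eqref{eq:pz}. That has probability at most $(7/8)^{6b}\le2^{-b}$.
\end{proof}

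\subsection{Deterministic Covers}

We concatenate hash functions according to a pattern that depends on a list of \emph{shifts}. The pattern catches every close pair, whatever the shifts are. We are therefore free to choose the shifts greedily so that they split up the given set $S$. Dense balls, which hashing cannot split, are removed along the way, as in the data-dependent hashing of Andoni and Razenshteyn \cite{AR15}.

Apply Lemma~\ref{lem:hash} with $4b+3$ in place of $b$, and index the family as $(h_i)_{i\in\ZZ_m}$. Put
\[
\theta=2^{-(4b+3)},\qquad\kappa=\Big\lfloor\frac{\log(mN^2)}{4ab}\Big\rfloor+1.
\]

\paragraph{The trees.}
We go through \emph{rounds} $(j,e)\in[2\kappa]\times[a]$ in lexicographic order and choose a shift $s_{j,e}\in\ZZ_m$ in each. We grow one tree for every pair $(i,J)$ with $i\in\ZZ_m$, $J\subseteq[2\kappa]$ and $|J|=\kappa$. This tree takes part in the $a\kappa$ rounds with $j\in J$. Its \emph{frontier} initially consists of a root that holds $S$. When it takes part in round $(j,e)$, each frontier node is processed as follows. Let $X$ be the set that the node holds and $x$ the initial size of $X$.
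\begin{enumerate}
\item While some $p\in X$ has $\sum_{q\in X}\Pr[h(p)=h(q)]>2\theta x$, remove from $X$ all points within distance $cR$ of $p$, and store them at the node as a bucket.
\item Partition the rest of $X$ by the value of $h_{i+s_{j,e}}$. Each nonempty part becomes a child, labeled with this value.
\end{enumerate}
The children form the new frontier.

\paragraph{Choosing the shifts.}
Let $r(T)$ be the number of rounds in which tree $T$ has yet to take part, and define
\[
\Phi=\sum_T(2\theta)^{r(T)}\sum_{X\text{ in the frontier of }T}|X|^2.
\]
In each round we try all $m$ shifts and keep one that minimizes the new value of $\Phi$.

\paragraph{Searching.}
Given $q$, we descend in every tree according to the hash values of $q$, for as long as the corresponding child exists. We return all buckets stored at the visited nodes.

\begin{lemma}\label{lem:det}
For integers $a,b\ge1$, a $(\gamma,L)$-cover with $\gamma=O(a\sqrt b)$ and $L=O^*(2^{O(b)}a^{O(1)}N^{1/(ab)})$ can be built deterministically in time $L|S|$.
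\end{lemma}
\begin{proof}
Buckets have diameter at most $2cR$, which is Definition~\ref{def:cover}(a).

Step~1 does not depend on the shift of the current round. If this shift is uniform, then $h_{i+s_{j,e}}$ is uniform for every tree. By the stopping condition of Step~1, the squared sizes of the children of a node then sum to at most $2\theta x^2$ in expectation. Hence the best shift does not increase $\Phi$. Initially
\[
\Phi\le m4^\kappa N^2(2\theta)^{a\kappa}\le mN^22^{-4ab\kappa}<1.
\]
In the end all $r(T)$ are zero, so $\Phi<1$ means that all frontiers are empty. The buckets of each tree thus partition $S$. The number of trees is at most $m4^\kappa\le4m^2N^{1/(ab)}$, which gives (b).

Now let $p\in S$ and $\|p-q\|\le R$. Say that $j$ is \emph{good} for $i$ if $h_{i+s_{j,e}}(p)=h_{i+s_{j,e}}(q)$ for all $e\in[a]$. By Lemma~\ref{lem:hash}(a) and a union bound, each $j$ is good for at least half of all $i$. So some $i$ has a set $J$ of $\kappa$ good indices. In the tree $(i,J)$, the search for $q$ follows $p$ down to the node where $p$ was put into a bucket, and it returns this bucket.

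It remains to bound the running times. In Step~1, the points at distance more than $cR$ from $p$ contribute at most $\theta x$ to the sum. Every bucket therefore takes more than $\theta x$ points, and a node stores fewer than $1/\theta=2^{O(b)}$ buckets. There are $2a\kappa=O(a+\log(mN))$ rounds, so the search satisfies (c). The sums in Step~1 are computed for all $p\in X$ at once by sorting $X$ under each of the $m$ functions. This happens at most $1/\theta$ times per node. The sets in one frontier are disjoint, and $\Phi$ is a dyadic rational with $O(ab+\log(mN))$ bits. A round thus costs $O^*(2^{O(b)}a^{O(1)}|S|)$ per tree, including the trial of all shifts.
\end{proof}

\thmMain*
\begin{proof}
Lemma~\ref{lem:det} with $a=1$ and $b=4\ell$ gives $\gamma=O(\sqrt\ell)$ and $L^4=O^*(2^{O(\ell)}N^{1/\ell})$. Apply Lemma~\ref{lem:reduction}.
\end{proof}

\subsection{Polylogarithmic Update Time}

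We need two more covers. The first uses diagonally shifted grids in the manner of Chan \cite{C98}.

\begin{lemma}\label{lem:grid}
A $(4d,O^*(1))$-cover can be built deterministically in time $O^*(|S|)$.
\end{lemma}
\begin{proof}
Take $2d+1$ grids of side length $D=2\lceil\sqrt d\rceil R$, where grid $j$ is shifted by $jD/(2d+1)$ in every coordinate. The buckets are the nonempty intersections of $S$ with cells, and they have diameter at most $\sqrt d\,D\le4dR$. The search returns the buckets of the cells containing $q$. Coordinate $i$ separates $p$ from $q$ in at most $(2d+1)|p_i-q_i|/D+1$ grids. If $\|p-q\|\le R$, these numbers sum to at most $(2d+1)/2+d<2d+1$. So $p$ and $q$ share a cell in some grid.
\end{proof}

The second is the randomized scheme of \cite{IM98}, with the usual union bound over all possible queries. We avoid the factor $2^{O(b)}$ by tabulating the maps of Lemma~\ref{lem:round}.

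\begin{lemma}\label{lem:rand}
Let $n$ be sufficiently large and $d\log\Delta\le n$. After a single precomputation of time $O(n)$, a randomized algorithm takes any $R$ and any $S$ with $|S|\le n$, runs in time $O^*(|S|)$, and with probability at least $1-2n^{-6}$ returns an $(O(\sqrt{\log n/\log\log n}),O^*(1))$-cover. Here $O^*$ refers to $n$.
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:hash} with $a=1$ and $b=\lfloor\delta\log n/\log\log n\rfloor$ for a small constant $\delta>0$. The maps $g$ are only applied to points of $\frac1W\ZZ^t$. Since $g(x+2z)=g(x)+2z$, it suffices to know them on the $(2W)^t$ such points in $[0,2)^t$. Tabulating these values for all $g\in G$ takes time $2^{O(b\log b)}\le n$, and the table does not depend on $R$ or $S$. Afterwards a random hash function can be drawn and evaluated in time $O^*(1)$.

Let $\kappa=\lceil10\log n/b\rceil=O(\log\log n)$ and $T=2^\kappa\lceil d\ln\Delta+7\ln n\rceil$. Then $T=O^*(1)$ and $T\le n^2$. Draw $T$ independent \emph{keys}, each a concatenation of $\kappa$ independent hash functions. Every key partitions $S$ into buckets by its value. The search returns, for every key, the bucket with the value of $q$ if it exists.

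Some key agrees on two points of $S$ at distance more than $cR$ with probability at most $n^2T2^{-b\kappa}\le n^{-6}$. A fixed pair at distance at most $R$ is separated by all keys with probability at most $(1-2^{-\kappa})^T\le\Delta^{-d}n^{-7}$. There are at most $n\Delta^d$ such pairs in $S\times[\Delta]^d$.
\end{proof}

\thmPolylog*
\begin{proof}
For (a), use Lemma~\ref{lem:det} with $b=\lceil\log\log N\rceil$ and $a=\lceil\log N/b^2\rceil$. Then $N^{1/(ab)}\le2^b$, so $L=O^*(1)$ and $\gamma=O(\log N/(\log\log N)^{3/2})$. Apply Lemma~\ref{lem:reduction} to this cover or to that of Lemma~\ref{lem:grid}, whichever has the smaller $\gamma$.

For (b), if $n$ is bounded by a constant or $n<d\log\Delta$, then singleton buckets already have $L=O^*(1)$. Otherwise we apply Lemma~\ref{lem:reduction} with the covers of Lemma~\ref{lem:rand}, using fresh random bits for each cover. The set $S$ of a cover is fixed before its bits are drawn, and a valid cover works for every $q$. So each cover is invalid with probability at most $2n^{-6}$, whatever the adversary does.

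At any given time, the instances in use were created during the last $O(n)$ updates. Each update starts the construction of $O(M\log n)=O(n^2)$ covers. With probability $1-O(n^{-3})\ge1-1/n$, all covers started in this period are valid, and then the analysis of Section~\ref{sec:ds} applies. An instance that exceeds its time bound or fails because of an invalid cover is halted, and it answers arbitrarily until it is replaced. Later instances are not affected, since they are filled from the separate copy of $P$.
\end{proof}

\end{document}
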